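# Local Whittle Smoothing and the Peaks of a Spectral Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the local linear Whittle likelihood estimator of a spectral density can reveal a peak that the smoothed periodogram misses, and whether a larger bandwidth can give it more peaks. For the Gaussian kernel both answers are no, at every sample size. This holds for the integral form of the likelihood, and for the sum over Fourier frequencies when the weights are recentred. The estimate is exactly the smoothed periodogram composed with an increasing transformation of the frequency axis, and its peaks have the same frequencies and heights. On the logarithmic scale, the two estimators also have the same maximal deviation from their noise-free versions. We then consider all local polynomial M-estimators in integral form with a smooth, strictly convex loss of at most exponential growth and a light-tailed symmetric kernel. The number of peaks is monotone in the bandwidth for all positive periodograms if and only if the kernel is Gaussian and the estimator is either a local constant fit or the local linear Whittle fit to a power of the periodogram.

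KEY WORDS: Bandwidth, Legendre transform, local polynomial fit, number of modes, scale space, Whittle likelihood.

## 1 Introduction

An estimated spectral density is often read for its peaks, each of which suggests a cycle in the data. Suppose that $X_1,\dots,X_n$ come from a zero mean stationary process with spectral density $f$. Write

$$I(\lambda)=\frac1{2\pi n}\Big|\sum_{j=1}^n X_je^{-ij\lambda}\Big|^2,\qquad \lambda\in\mathbb R,$$

for the periodogram. One may average $I$ locally (Brillinger, 1981), smooth $\log I$ by least squares (Wahba, 1980), or use the likelihood of Whittle (1962). Fan and Kreutzberger (1998) carried out all three by local linear fitting, obtaining estimators $\hat f_{\rm DLS}$, $\hat m_{\rm LS}$ and $\hat m_{\rm LK}=\log\hat f_{\rm LK}$. They recommended the last. Its asymptotic variance is smaller than that of $\hat m_{\rm LS}$, and where $\log f$ is convex its bias is smaller than that of the smoothed periodogram.

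These comparisons concern one frequency at a time and do not describe the shape of the curve. Can the likelihood estimate resolve a peak that the smoothed periodogram cannot? And if the bandwidth is increased to remove doubtful peaks, can the number of peaks go up?

The second question has a long history for linear smoothers. Silverman (1981) proved that the number of modes of a Gaussian kernel density estimate is nonincreasing in the bandwidth. Chaudhuri and Marron (2000) developed this into a scale space theory that includes regression smoothers of convolution type. The special role of the Gaussian kernel among linear filters was established by Babaud, Witkin, Baudin and Duda (1986) and Yuille and Poggio (1986). Hall, Minnotte and Zhang (2004) studied the failure of compactly supported kernels.

Those arguments use the convolution structure, which a local linear likelihood fit lacks. Such fits have been used to search for features across bandwidths (Li and Marron, 2005), but we know of no monotonicity theorem for them outside least squares. The closest exact result is the formula of Hjort and Jones (1996) for local log-linear density estimation; see also Loader (1996). That estimator can gain peaks as the bandwidth grows (Remark 4).

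We show that, with the Gaussian kernel and centred weights, $\hat f_{\rm LK}$ is $\hat f_{\rm DLS}$ drawn on a warped frequency axis. The two have the same peaks, and Silverman's property follows. The same relation holds between their stochastic errors on the logarithmic scale, which gives a finite sample counterpart to the equality of their asymptotic variances. We also prove a converse for fits in integral form, under regularity conditions on the loss and the kernel. Among local linear M-estimators, only least squares and Whittle's likelihood, applied to a power of the periodogram, have Silverman's property. No fit of higher degree has it.

Section 2 describes the peaks of the likelihood estimate. Other losses, kernels and degrees are compared with it in Section 3. Section 4 treats the sampling error, and Section 5 contains the proofs.

## 2 Peaks of the estimated spectral density

Let $K_h(x)=K(x/h)/h$. In this section and in Section 4, $K$ is the standard normal density. We write $t=h^2$, and primes denote derivatives in the frequency. The frequencies that enter the fit are described by a measure $\nu$, and the estimate is defined on an interval $\Lambda$. We consider two designs.

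- **(A)** $\nu$ is Lebesgue measure and $\Lambda=\mathbb R$. This gives the integral form of Whittle's likelihood.
- **(B)** $\nu$ has unit masses at $\lambda_k=2\pi k/n$, $1\le k\le N=[(n-1)/2]$, where $N\ge2$, and $\Lambda=(\lambda_1,\lambda_N)$.

For $\lambda\in\Lambda$, let $w_\lambda$ be the probability measure proportional to $K_h(x-\theta)\nu(dx)$, where $\theta$ is the unique real number for which $w_\lambda$ has mean $\lambda$. In design (A), $\theta=\lambda$.

In design (B) this is a modification of the estimator of Fan and Kreutzberger, who take $\theta=\lambda$. The lines are fitted by their criterion, but each line is read at the centre of mass of its weights, in the spirit of Mammen and Marron (1997). By Poisson summation, the shift is exponentially small when $nh$ is large and $\lambda$ is many bandwidths from $0$ and $\pi$. Our exact statements for (B) concern the recentred curve.

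Call a function $g\ge0$ *admissible* if it is continuous, $2\pi$-periodic and positive $\nu$-almost everywhere. The periodogram is almost surely admissible when the data have a joint density. For admissible $g$, let $(\hat a,\hat b)$ maximize

$$\mathcal L(a,b)=\int\big[-g(x)e^{-a-b(x-\lambda)}-a-b(x-\lambda)\big]\,w_\lambda(dx),\tag{2.1}$$

and put

$$\mathcal W_hg(\lambda)=\hat a,\qquad \mathcal D_hg(\lambda)=\log\int g\,dw_\lambda .$$

With centred weights, a local linear least-squares fit is a weighted average. Hence $\hat m_{\rm LK}=\mathcal W_hI$ and $\log\hat f_{\rm DLS}=\mathcal D_hI$.

Peaks are counted as follows. For $\delta\ge0$, a *$\delta$-pattern* of size $k$ for a function $v$ is a sequence $x_0<x_1<\dots<x_{2k}$ such that

$$v(x_{2i-1})>\delta+\max\{v(x_{2i-2}),v(x_{2i})\},\qquad i=1,\dots,k.$$

In design (A) we count over one period by requiring $x_{2k}=x_0+2\pi$. In design (B) the points lie in $\Lambda$. Let $M_\delta(v)$ be the supremum of the sizes, or zero if there is no pattern. Thus $M=M_0$ is the number of peaks, and $M_\delta$ counts those that stand out by more than $\delta$.

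**Theorem 1** *Let $K$ be Gaussian and $I$ admissible. The following hold in either design.*

*(a) For each $h>0$ there is an increasing homeomorphism $\tau$ of $\Lambda$ such that*

$$\hat f_{\rm LK}(\lambda)=\hat f_{\rm DLS}(\tau(\lambda)),\qquad\lambda\in\Lambda .$$

*(b) The derivatives of $\hat f_{\rm LK}$ and $\hat f_{\rm DLS}$ have the same sign at every point. Moreover $\hat f_{\rm LK}\le\hat f_{\rm DLS}$, with equality exactly at the critical points. In particular, the peaks and troughs of the two estimates have the same frequencies and heights.*

*(c) For each $\delta\ge0$, $M_\delta(\hat m_{\rm LK})$ is nonincreasing in $h$.*

In the integral form the relation is explicit.

**Theorem 2** *Let $K$ be Gaussian and $I$ admissible. In design (A), write $u=\log\hat f_{\rm DLS}$ and $v=\hat m_{\rm LK}$. Then*

$$v(\lambda)=\min_\theta\Big\{u(\theta)+\frac{(\theta-\lambda)^2}{2t}\Big\},\tag{2.2}$$

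*and the graph of $v$ is the curve*

$$\big(\theta+tu'(\theta),\ u(\theta)+\tfrac t2u'(\theta)^2\big),\qquad\theta\in\mathbb R.\tag{2.3}$$

*Furthermore $tv''<1$, and*

$$\frac{\partial v}{\partial t}=\frac{v''}{2(1-tv'')}.\tag{2.4}$$

*For every convex $\Phi:\mathbb R\to\mathbb R$, the roughness $\int_0^{2\pi}\Phi(v'')\,d\lambda$ is nonincreasing in $h$.*

**Remark 1.** Formula (2.3) gives the whole likelihood curve from a lag window estimate and its derivative, without Newton–Raphson iteration. It also shows that at a peak with $u''<0$,

$$1/|v''|=1/|u''|-h^2 .$$

The likelihood therefore makes every such peak look sharper. By Theorem 1, it never separates two peaks that the smoothed periodogram with the same bandwidth has merged.

**Remark 2.** The operation in (2.2) is the envelope of Moreau (1965). Its application to the logarithm of a Gaussian convolution occurs in Bayesian denoising (Gribonval, 2011), and (2.4) is a scalar form of the renormalization equation of Wetterich (1993). What appears to be new is that the local Whittle fit is this object.

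## 3 Comparisons with other methods

We now let the kernel, the loss and the degree $p\ge0$ vary, keeping the integral form. For a bounded measurable $2\pi$-periodic function $y$, define $S_hy(\lambda)=b_0$, where $\mathbf b=(b_0,\dots,b_p)$ minimizes

$$\int\rho\Big(y(\lambda+hx)-\sum_{j=0}^pb_jx^j\Big)K(x)\,dx.\tag{3.1}$$

We impose the following conditions.

- (i) The loss $\rho$ has four continuous derivatives, each bounded in absolute value by $Ce^{C|x|}$ for some $C$. Also $\rho''>0$ and $\rho'(0)=0$.
- (ii) The kernel $K$ is a symmetric probability density, and $\int\exp(c|x|^{\max(p,1)})K(x)\,dx<\infty$ for some $c>0$.

The criterion is lower semicontinuous, coercive and finite near $\mathbf b=0$, and it is strictly convex where finite. It therefore has a unique minimizer.

The estimate of $\log f$ is $S_h\log I$. All three estimators of Section 1 have this form. The loss $x^2$ gives $\hat m_{\rm LS}$ up to an additive constant. The loss $e^x-x$ gives $\log\hat f_{\rm DLS}$ when $p=0$ and $\hat m_{\rm LK}$ when $p=1$.

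We call the method *peak-monotone* if $M(S_h\log I)$ is nonincreasing in $h$ for every $n$ and every series whose periodogram is strictly positive.

**Theorem 3** *Under Conditions (i) and (ii), the method is peak-monotone if and only if $K$ is a normal density and one of the following holds:*

- *$p=0$;*
- *$p=1$ and, up to a positive factor and an additive constant, $\rho(x)=x^2$ or $\rho(x)=e^{cx}-cx$ for some $c\ne0$.*

*In every other case there are $h_1<h_2$ and $n_0$ such that, for each $n\ge n_0$,*

$$M(S_{h_2}\log I)>M(S_{h_1}\log I)$$

*on a nonempty open set of series in $\mathbb R^n$.*

For the quadratic loss the fits of degrees zero and one coincide. For $e^{cx}-cx$ and the standard normal kernel, the local linear estimate is $c^{-1}\mathcal W_h(I^c)$. So the local linear Whittle fit to a power of the periodogram is the only peak-monotone method beyond the local constant ones.

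**Remark 3.** The open set in Theorem 3 has positive probability under every Gaussian process with a positive spectral density. We do not estimate this probability. All compactly supported kernels fall on the negative side. The two surviving types of loss correspond to the normal and log-gamma laws, which Ferguson (1962) characterized as the location families that are one-parameter exponential families.

**Remark 4.** A closed form does not by itself give monotonicity. Applied to a function $g$, the Poisson-type criterion of Hjort and Jones (1996) with the Gaussian kernel gives the log-estimate $u-tu'^2/2$, where $u=\log(K_h*g)$. Its derivative is $u'(1-tu'')$. Let $g$ be the wrapped standard normal density. For small $h$ the estimate has a single peak, at $0$. At $h=1$ we have $u''(\pi)\ge\pi^2/4-1/2>1$, so the trough at $\pi$ has become a second peak.

## 4 Sampling properties

We return to the Gaussian kernel. The noise-free version of $\hat m_{\rm LK}$ is $\mathcal W_hf$, and that of $\log\hat f_{\rm DLS}$ is $\mathcal D_hf$. With $g=f$, the next theorem says that the two error curves differ only by a change of the frequency axis. One may also take for $g$ the periodogram of a second series.

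**Theorem 4** *Let $K$ be Gaussian, and let $I$ and $g$ be admissible. In either design there is, for each $h>0$, an increasing homeomorphism $\tau$ of $\Lambda$ such that*

$$\mathcal W_hI-\mathcal W_hg=(\mathcal D_hI-\mathcal D_hg)\circ\tau .\tag{4.1}$$

*In design (A), $\tau(\lambda+2\pi)=\tau(\lambda)+2\pi$. In particular,*

$$\sup_\Lambda|\mathcal W_hI-\mathcal W_hg|=\sup_\Lambda|\mathcal D_hI-\mathcal D_hg|=:\Delta_h(g).$$

*Both $\Delta_h(g)$ and $M_\delta(\mathcal W_hI-\mathcal W_hg)$, for any $\delta\ge0$, are nonincreasing in $h$.*

No assumption on the law of the series is involved. A uniform band for the smoothed periodogram at one bandwidth thus gives a band for the likelihood estimator at all larger bandwidths, with exactly the same coverage.

**Corollary 1** *In the setting of Theorem 4, suppose that $f$ is continuous and positive. For $h_0>0$ and $\delta\ge0$, the event*

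$$|\hat m_{\rm LK}(\lambda)-\mathcal W_hf(\lambda)|\le\delta\quad\text{for all }\lambda\in\Lambda\text{ and all }h\ge h_0$$

*equals the event $\{\Delta_{h_0}(f)\le\delta\}$. On this event, $M_{2\delta}(\hat m_{\rm LK})\le M(f)$ for all $h\ge h_0$.*

The last inequality is a lower confidence bound for the number of peaks of $f$ itself. It needs no allowance for smoothing bias. The probability of the event can be bounded with standard inequalities for quadratic forms, as the next result illustrates. We have not optimized its constants.

**Corollary 2** *Let the series be Gaussian with continuous positive $f$, and use design (A) with the Gaussian kernel. For $0<h_0\le1$ and $0<\alpha<1$, put*

$$\eta=\frac{4\log(14n/\alpha)}{nh_0},\qquad \varepsilon=4\,\frac{\max f}{\min f}\,(\sqrt\eta+\eta),\qquad \omega_n=\sup\Big|\log\frac{EI}{f}\Big|.$$

*If $\varepsilon<1$, the event in Corollary 1 with $\delta=\omega_n-\log(1-\varepsilon)$ has probability at least $1-\alpha$.*

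By Fejér's theorem $\omega_n\to0$. For fixed $\alpha$, therefore, $\delta\to0$ whenever $nh_0/\log n\to\infty$, with no differentiability of $f$.

**Remark 5.** The proofs for design (B) do not use equal spacing. Theorems 1 and 4 hold for recentred local linear gamma regression with the logarithmic link (Fan, Heckman and Wand, 1995) on any finite design with at least two points.

## 5 Proofs

The first lemma extends Silverman's theorem to roots of monotone equations. Its proof adapts the corner-cutting argument of Lane and Riesenfeld (1983).

**Lemma 1** *Let $F(x,a)$ be bounded and continuous on $\mathbb R\times[a_-,a_+]$ and strictly decreasing in $a$, with a zero $a_0(x)$ for each $x$. For $s>0$, let $a_s(x)$ be the zero of $a\mapsto EF(x+\sqrt sZ,a)$, where $Z$ is standard normal. Then*

$$\inf a_0\le a_s\le\sup a_0,\qquad M_\delta(a_s)\le M_\delta(a_0).$$

*Peaks are counted on $\mathbb R$, or over one period if $F$ is $2\pi$-periodic in $x$.*

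**Proof.** The existence of $a_s$ and the bounds on it follow from monotonicity in $a$.

Let $\epsilon=\pi/J$ for a positive integer $J$. Put $F_0=F$ and

$$F_{l+1}(x,a)=\tfrac12\{F_l(x-\epsilon,a)+F_l(x+\epsilon,a)\},$$

and let $b_l(x)$ be the zero of $F_l(x,\cdot)$. Then $b_{l+1}(x)$ lies between $b_l(x-\epsilon)$ and $b_l(x+\epsilon)$.

Take a $\delta$-pattern for $b_{l+1}$ whose gaps are multiples of $2\epsilon$. Move each odd-numbered point by $\pm\epsilon$ to the side where $b_l$ is larger, and each even-numbered point to the side where it is smaller. Break ties to the left. The defining inequalities now hold for $b_l$. The gaps are nonnegative multiples of $2\epsilon$, and they are positive because adjacent values differ. In the periodic case the relation $x_{2k}=x_0+2\pi$ is preserved. By induction we obtain a $\delta$-pattern of the same size for $b_0=a_0$.

Now take a $\delta$-pattern $(x_i)$ for $a_s$. Round each $x_i$ down to a point $x_i^J\in2\epsilon\mathbb Z$, and set $l=[s/\epsilon^2]$. As $J\to\infty$, the central limit theorem gives $F_l(x_i^J,a)\to EF(x_i+\sqrt sZ,a)$ for every $a$. The limit is strictly decreasing in $a$, so $b_l(x_i^J)\to a_s(x_i)$. For large $J$ the rounded points form a $\delta$-pattern for $b_l$, and the previous paragraph applies. ∎

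Write $A^*(\lambda)=\sup_\theta\{\theta\lambda-A(\theta)\}$ for the Legendre transform. It is classical that this transform preserves the uniform distance between convex functions. We need a finer statement in one dimension.

**Lemma 2** *Let $A'$ and $B'$ be increasing homeomorphisms of $\mathbb R$ onto the same open interval $\Lambda$, with inverses $\theta_A$ and $\theta_B$. For each $\lambda\in\Lambda$ there is exactly one $\xi(\lambda)$ in the closed interval between $\theta_A(\lambda)$ and $\theta_B(\lambda)$ such that*

$$(B^*-A^*)(\lambda)=(A-B)(\xi(\lambda)).$$

*The map $\xi$ is an increasing homeomorphism of $\Lambda$ onto $\mathbb R$.*

**Proof.** The suprema defining $A^*$ and $B^*$ are attained at $\theta_A$ and $\theta_B$, and $(B^*-A^*)'=\theta_B-\theta_A$. Using each maximizer as a trial point in the other supremum gives

$$(A-B)(\theta_A(\lambda))\le(B^*-A^*)(\lambda)\le(A-B)(\theta_B(\lambda)).\tag{5.1}$$

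Where $\theta_A=\theta_B$, let $\xi$ be their common value.

Let $J$ be a component of the open set $\{\theta_A\ne\theta_B\}$. At each end of $J$ the two maps have the same limit, finite or infinite. They therefore map $J$ onto the same interval $J'$.

Suppose that $\theta_A<\theta_B$ on $J$. Then $B^*-A^*$ is strictly increasing on $J$. At $\theta=\theta_B(\lambda)\in J'$ we have $A'(\theta)>\lambda=B'(\theta)$, so $A-B$ is strictly increasing on $J'$. If instead $\theta_A>\theta_B$, both functions are strictly decreasing.

In either case (5.1) defines $\xi$ uniquely on $J$, as a continuous strictly increasing function. Since $\xi$ lies between $\theta_A$ and $\theta_B$, it maps $J$ onto $J'$. Thus $\xi$ is an increasing bijection of $\Lambda$ onto $\mathbb R$, and so a homeomorphism. ∎

**Proof of Theorem 4.** For admissible $g$, define

$$G_g(t,\theta)=\int K_h(x-\theta)g(x)\,\nu(dx),\qquad C_g(\theta)=\frac{\theta^2}2+t\log G_g(t,\theta).$$

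Up to a constant that does not depend on $g$, the function $C_g$ equals $t\log\int e^{\theta x/t-x^2/(2t)}g(x)\,\nu(dx)$. Hence $C_g'$ and $tC_g''$ are the mean and the variance of the probability measure proportional to $K_h(x-\theta)g(x)\nu(dx)$. In particular $C_g''>0$.

The range of $C_g'$ is $\Lambda$. In design (A) this holds because $C_g'(\theta)-\theta$ is periodic. In design (B) the mean tends to $\lambda_1$ as $\theta\to-\infty$ and to $\lambda_N$ as $\theta\to\infty$. Let $\theta_g$ be the inverse of $C'_g$. For $g\equiv1$, $\theta_1(\lambda)$ is the centre used in $w_\lambda$.

Since $w_\lambda$ has mean $\lambda$, maximizing (2.1) first over $a$ gives

$$\mathcal W_hg(\lambda)=\min_b\ \log\int g(x)e^{-b(x-\lambda)}\,w_\lambda(dx).\tag{5.2}$$

Put $\theta=\theta_1(\lambda)-tb$. Then $t$ times the logarithm in (5.2) equals

$$C_g(\theta)-C_1(\theta_1(\lambda))+tb\lambda=C_g(\theta)-\theta\lambda+C_1^*(\lambda).$$

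This has its unique minimum at $\theta=\theta_g(\lambda)$. We conclude that

$$t\,\mathcal W_hg=C_1^*-C_g^*,\qquad t\,\mathcal D_hg=(C_g-C_1)\circ\theta_1,\qquad \hat b=\frac{\theta_1-\theta_g}t=(\mathcal W_hg)'.\tag{5.3}$$

Let $e_t(\theta)=\log\{G_I(t,\theta)/G_g(t,\theta)\}$, so that $te_t=C_I-C_g$. By (5.3) and Lemma 2 with $A=C_I$ and $B=C_g$,

$$\mathcal W_hI-\mathcal W_hg=e_t\circ\xi,\qquad \mathcal D_hI-\mathcal D_hg=e_t\circ\theta_1 .\tag{5.4}$$

This proves (4.1) with $\tau=\theta_1^{-1}\circ\xi$. In design (A) the maps $\theta_I$ and $\theta_g$ commute with translation by $2\pi$, while $e_t$ and the fits are periodic. By the uniqueness in Lemma 2, $\xi$ commutes with this translation too.

The function $e_t$ is bounded. In design (A) it is continuous and periodic, and in design (B) it lies between the extreme values of $\log\{I(\lambda_k)/g(\lambda_k)\}$. Apply Lemma 1 to

$$F(\theta,a)=G_I(t,\theta)-e^aG_g(t,\theta).$$

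Convolution with the $N(0,s)$ density replaces $t$ by $t+s$, so $a_s=e_{t+s}$. Therefore $\sup|e_t|$ and $M_\delta(e_t)$ are nonincreasing in $t$. Neither is changed by composition with $\xi$. ∎

**Proof of Theorem 1.** Parts (a) and (c) are the case $g\equiv1$ of Theorem 4.

By (5.3), $(\mathcal D_hI)'(\lambda)$ has the sign of $C_I'(\theta_1(\lambda))-\lambda$. This is the sign of $\theta_1(\lambda)-\theta_I(\lambda)$, and hence of $\hat b=(\mathcal W_hI)'(\lambda)$. Taking $b=0$ in (5.2) gives $\mathcal W_hI\le\mathcal D_hI$. The minimizer is unique, so equality holds exactly when $\hat b=0$. ∎

**Proof of Theorem 2.** In design (A), $C_1(\theta)=\theta^2/2$ and $C_I(\theta)=\theta^2/2+tu(\theta)$. The first identity in (5.3) is then (2.2). The minimizer solves $\lambda=\theta+tu'(\theta)$, which gives (2.3).

Since $1+tu''=C_I''>0$, the function $v$ is smooth in $(t,\lambda)$, and

$$v'(\lambda)=u'(\theta),\qquad v''(\lambda)=\frac{u''(\theta)}{1+tu''(\theta)},\qquad 1-tv''(\lambda)=\frac1{1+tu''(\theta)}>0 .$$

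The heat equation for $e^u$ reads $\partial_tu=(u''+u'^2)/2$. Differentiating (2.2) in $t$ at the minimizer gives

$$\partial_tv(\lambda)=\partial_tu(\theta)-\tfrac12u'(\theta)^2=\tfrac12u''(\theta),$$

which is (2.4). For smooth convex $\Phi$, integration by parts now yields

$$\frac d{dt}\int_0^{2\pi}\Phi(v'')\,d\lambda=-\int_0^{2\pi}\frac{\Phi''(v'')\,(v''')^2}{2(1-tv'')^2}\,d\lambda\le0 .$$

A general convex $\Phi$ is a locally uniform limit of smooth convex functions. ∎

**Proof of Corollary 1.** The two events are equal by Theorem 4. On them, a $2\delta$-pattern for $\mathcal W_hI$ is a $0$-pattern for $\mathcal W_hf$. By (5.4), applied to the pair $f$ and $1$, it remains to show that $\log(G_f/G_1)$ has at most $M(f)$ peaks.

In design (A), apply Lemma 1 to $F(x,a)=f(x)-e^a$ with $s=t$.

In design (B), let $\tilde f$ be the continuous function that equals $f$ on $\Lambda$ and is constant on each side of it. Then $M(\tilde f)=M(f)$. Apply Lemma 1 to $F(x,a)=\{\tilde f(x)-e^a\}G_1(\epsilon,x)$ with $s=t$. As $\epsilon\to0$, the resulting zeros converge pointwise to $\log(G_f/G_1)$. Any pattern for the limit is therefore a pattern for these zeros when $\epsilon$ is small, and has size at most $M(f)$. ∎

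**Proof of Corollary 2.** The variable $Y(\lambda)=(K_h*I)(\lambda)$, with $h=h_0$, is a nonnegative quadratic form in the data. The periodized kernel is at most $(2\pi)^{-1}\sum_je^{-h^2j^2/2}\le4/(2\pi h)$, and $\int_{-\pi}^\pi I=n^{-1}\sum X_j^2$. The covariance matrix of the data has norm at most $2\pi\max f$. Hence $Y(\lambda)$ is distributed as $\sum a_iZ_i^2$, with independent standard normal $Z_i$ and

$$0\le a_i\le\frac{4\max f}{nh},\qquad \min f\le\sum a_i=EY(\lambda)\le\max f .$$

Lemma 1 of Laurent and Massart (2000) gives

$$P\Big\{\Big|\sum a_i(Z_i^2-1)\Big|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big\}\le2e^{-x}.$$

Take $x=\log(14n/\alpha)$. With probability at least $1-\alpha$, we have $|Y-EY|\le2(\sqrt\eta+\eta)\max f$ at $7n$ equally spaced points of a period.

The difference $Y-EY$ is a trigonometric polynomial of degree less than $n$. By Bernstein's inequality for the derivative, its supremum norm is at most $(1-\pi/7)^{-1}<2$ times its largest absolute value on this grid. Thus $\sup|Y/EY-1|\le\varepsilon$. Finally $|\log\{EY/(K_h*f)\}|\le\omega_n$, so $\Delta_{h_0}(f)\le\omega_n-\log(1-\varepsilon)$. ∎

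We turn to Theorem 3. Call a pair $(v_1,v_2)$ of $2\pi$-periodic functions *violating* if $v_1$ is $C^2$, all its critical points are nondegenerate, and $M(v_2)>M(v_1)$. This property survives multiplication by a positive constant. It also survives a small $C^2$ perturbation of $v_1$ together with a small uniform perturbation of $v_2$.

**Lemma 3** *Let $v(t,\lambda)$ be smooth, and even and $2\pi$-periodic in $\lambda$. Put $z=v'$. Suppose that the zeros of $z(t_0,\cdot)$ in $[0,\pi]$ are simple, except for one point $\lambda_*\in(0,\pi)$ at which*

$$z=z'=0,\qquad z''\,\partial_tz<0 .$$

*Then $(v(t_0-\epsilon,\cdot),v(t_0+\epsilon,\cdot))$ is violating for all small $\epsilon>0$.*

**Proof.** Suppose that $z''>0$ at $(t_0,\lambda_*)$; the other case is symmetric. Near $\lambda_*$, the function $z(t,\cdot)$ is strictly convex with minimum $(t-t_0)\partial_tz(t_0,\lambda_*)+o(|t-t_0|)$. It has no zero there just before $t_0$ and two simple zeros just after. The same happens at $-\lambda_*$. The other zeros persist and remain simple, and by compactness no further zeros appear. ∎

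The next lemma is a version, for even periodic data, of the uniqueness theorems of Babaud et al. (1986) and Yuille and Poggio (1986).

**Lemma 4** *Let $L$ be an even, possibly signed, kernel with $\int L=1$ and $\int e^{c|x|}|L(x)|\,dx<\infty$ for some $c>0$. If $L$ is not a normal density, there are an even trigonometric polynomial $y$ and $h_1<h_2$ such that $(L_{h_1}*y,L_{h_2}*y)$ is violating.*

**Proof.** The function $k(s)=\int\cos(sx)L(x)\,dx$ is real analytic on $\mathbb R$ and tends to zero at infinity. If $\log k$ were quadratic near $0$, then $L$ would be a normal density. So

$$\log k(s)=c_1s^2+c_rs^{2r}+O(s^{2r+2})$$

for some $r\ge2$ and $c_r\ne0$. Put $\ell_j=\partial_h\log k(hj)$ for $j=1,\dots,4$. The third difference of $j^2$ vanishes and that of $j^{2r}$ is positive. We can therefore fix a small $h_0>0$ at which the four numbers $k(h_0j)$ are positive and

$$\ell_4-3\ell_3+3\ell_2-\ell_1\ne0.\tag{5.5}$$

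For $y=\sum_{j=1}^4y_j\cos j\lambda$, we have $(L_h*y)'(\lambda)=\sin\lambda\,P_h(\cos\lambda)$, where $P_h$ is a polynomial of degree at most three. Any such polynomial can be prescribed as $P_{h_0}$.

At $h_0$ we have $\partial_hP_h=\mathcal TP_h$. Here $\mathcal T$ is the linear operator that multiplies by $\ell_j$ the polynomial of degree $j-1$ representing $\sin j\lambda/\sin\lambda$. In the monomial basis, $\mathcal T$ is triangular with diagonal $\ell_1,\dots,\ell_4$. Consequently the value of $\mathcal T(x-x_0)^3$ at $x=x_0$ is a cubic in $x_0$ whose leading coefficient is the left side of (5.5). Choose $x_0\in(-1,1)$ at which this cubic is nonzero.

Now take $P_{h_0}(x)=(x-x_0)^2+B(x-x_0)^3$. Choose $B$ so that $(\mathcal TP_{h_0})(x_0)<0$ and $P_{h_0}(\pm1)\ne0$. Lemma 3 applies at $\lambda_*=\arccos x_0$, with $h$ as the parameter. ∎

To exclude the remaining losses, we shall show that they can imitate least squares with a nonuniform design. The next lemma shows that an arbitrarily small nonuniformity destroys monotonicity.

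**Lemma 5** *Let $K$ be standard normal and $d(x)=1+\gamma\cos x$. Let $T_hg(\lambda)$ be the value of $a$ at the minimum of*

$$\int\{g(x)-a-b(x-\lambda)\}^2K_h(x-\lambda)\,d(x)\,dx .$$

*For every sufficiently small $\gamma>0$, there are a smooth even $2\pi$-periodic $g$ and $h_1<h_2$ such that $(T_{h_1}g,T_{h_2}g)$ is violating.*

**Proof.** Put

$$U=\log(K_h*d)=\log(1+\gamma e^{-t/2}\cos\lambda),\qquad G=K_h*(dg),\qquad r=Ge^{-U}.$$

Under the normalized weights, $x-\lambda$ has mean $tU'$ and variance $t(1+tU'')$, and its covariance with $g(x)$ is $tr'$. Hence

$$T_hg=r-\kappa r',\qquad\kappa=\frac{tU'}{1+tU''}.$$

Let $s=r'$ and $z=(T_hg)'=s-(\kappa s)'$. The heat equation for $G$ and $e^U$ gives $\partial_ts=s''/2+(U's)'$. It follows that

$$R:=\partial_tz-\tfrac12z''=\big\{U's-s\,\partial_t\kappa-\kappa(U's)'+\kappa's'+\tfrac12\kappa''s\big\}' .$$

We work at $t=1$ and $\lambda_*=\pi/4$. There both $\kappa$ and $\kappa'$ equal $-\gamma(2e)^{-1/2}+O(\gamma^2)$, and

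$$R=(\kappa'-\kappa U')s''+O(\gamma)s'+O(\gamma)s .$$

Prescribe the values

$$s=1,\qquad s'=\frac{1-\kappa'}\kappa,\qquad s''=\frac{(1-2\kappa')s'-\kappa''}\kappa .$$

These make $z=z'=0$ and $R=1/\kappa+O(1)$, so $R\ne0$ for small $\gamma$. The quantity $s'''$ does not occur in $R$, and it has coefficient $-\kappa\ne0$ in $z''$. Choose it so that $z''=-R$. Then $\partial_tz=R/2$, and $z''\partial_tz<0$.

Since $\cos\lambda$ is a local coordinate at $\lambda_*$, some polynomial $G_0$ in $\cos\lambda$ produces these four derivatives of $r$. The same is true of

$$G=G_0+(\cos\lambda-\cos\lambda_*)^5Q(\cos\lambda)$$

for every polynomial $Q$ of degree at most two. Each such $G$ equals $K_1*(dg)$ for a smooth even periodic $g$, because Gaussian convolution is invertible on trigonometric polynomials.

It remains to make the other zeros of $z$ simple. We may assume $|\kappa'|<1/2$ at $t=1$. At any $\lambda\in(0,\pi)$ other than $\lambda_*$, the vector $(r,r',r'')$ ranges over $\mathbb R^3$ as $Q$ varies. So $z=(1-\kappa')r'-\kappa r''$ is a nonconstant affine function of $Q$. By the parametric form of Sard's theorem, for almost every $Q$ all zeros in $(0,\pi)\setminus\{\lambda_*\}$ are simple. At $0$ and $\pi$ we have $z'=(1-2\kappa')r''$. This is also a nonconstant affine function of $Q$, and so is nonzero for almost every $Q$. Lemma 3 now applies. ∎

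**Proof of Theorem 3.** Write $\psi=\rho'$. When $K$ is normal we may rescale $h$ and assume that it is standard normal.

*Sufficiency.* For $p=0$, apply Lemma 1 to

$$F(\lambda,a)=\int K_h(x-\lambda)\,\psi(\log I(x)-a)\,dx .$$

This also covers $p=1$ with quadratic loss. For $p=1$ and $\rho(x)=e^{cx}-cx$, the estimate is $c^{-1}\mathcal W_h(I^c)$. The proof of Theorem 1 applies to every admissible function, including $I^c$. Since $M(-v)=M(v)$ for periodic $v$, the sign of $c$ is immaterial.

*Necessity.* We repeatedly use the following consequence of the implicit function theorem. Suppose that a periodic curve $\mathbf b(\lambda)$ solves an estimating equation $\Psi(\lambda,\mathbf b)=0$ whose derivative in $\mathbf b$ is negative definite. Then a periodic perturbation of $\Psi$ that is small in $C^2$ near the curve has a solution close to $\mathbf b$ in $C^2$.

The first-order equations of (3.1) are of this kind, and by convexity their solutions are the minimizers. Conditions (i) and (ii) justify three differentiations of these equations under the integral sign in the two situations that occur below. In the first, $y$ is smooth and $\mathbf b$ is small. In the second, $K$ is normal, $p=1$ and $y$ is bounded, and we integrate in the frequency variable.

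*Step 1: the kernel and the degree.* Let $y$ be a trigonometric polynomial. The fitted coefficients for $\epsilon y$ are $C^3$ in $(\lambda,\epsilon)$ for small $\epsilon$, and vanish at $\epsilon=0$. Differentiating the estimating equation at $\epsilon=0$ gives the least-squares equations for $y$. Therefore

$$\epsilon^{-1}S_h(\epsilon y)\to L_h*y\quad\text{in }C^2\text{ as }\epsilon\to0,$$

where $L$ is the equivalent kernel of the least-squares fit of degree $p$. This kernel is $K$ times an even polynomial. It equals $K$ when $p\le1$, and it has second moment zero when $p\ge2$.

So $L$ is a normal density only if $K$ is normal and $p\le1$. In all other cases, Lemma 4 gives an even $y$ and a small $\epsilon>0$ for which $(S_{h_1}(\epsilon y),S_{h_2}(\epsilon y))$ is violating. The Fejér means of $e^{\epsilon y}$ converge to it in $C^2$. Hence there is a positive even trigonometric polynomial $I_0$ such that

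$$(S_{h_1}\log I_0,\ S_{h_2}\log I_0)\ \text{ is violating.}\tag{5.6}$$

*Step 2: the loss.* Let $K$ be standard normal and $p=1$. Suppose first that $1$, $\psi$ and $\psi'$ are linearly dependent. As $\psi$ is not constant, $\psi'=c\psi+c_0$ for some constants $c$ and $c_0$. Since $\psi(0)=0$ and $\psi'(0)>0$, the loss is one of those listed in the theorem.

Suppose now that the three functions are independent. We show that (5.6) holds for some $I_0$. Choose finitely many numbers $y_j$, some positive and some negative, such that the vectors $(1,\psi(y_j),\psi'(y_j))$ span $\mathbb R^3$. There are probabilities $q_j^0>0$ with $\sum q_j^0\psi(y_j)=0$. Put $d_0=\sum q_j^0\psi'(y_j)>0$.

Take $d$, $g$, $h_1$ and $h_2$ from Lemma 5. By the spanning property, we can add to $(q_j^0)$ a fixed linear function of $(d(x)-1,\ \epsilon d(x)g(x))$ to obtain weights $q_j(x)$ with

$$\sum q_j=1,\qquad\sum q_j\psi(y_j)=\epsilon d_0\,d\,g,\qquad\sum q_j\psi'(y_j)=d_0\,d .\tag{5.7}$$

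These weights are smooth, even and periodic. They are positive if first $\gamma$ and then $\epsilon$ is chosen small. Consider the equation

$$\sum_j\int q_j(x)\,\psi\big(y_j-a-b(x-\lambda)\big)\binom{1}{x-\lambda}K_h(x-\lambda)\,dx=0.\tag{5.8}$$

At $\epsilon=0$ its solution is $a=b=0$. By (5.7), differentiation at $\epsilon=0$ gives the weighted least-squares equations of Lemma 5. Thus $a/\epsilon\to T_hg$ in $C^2$. Fix $\epsilon>0$ so small that the solutions $a(\cdot)$ at $h_1$ and $h_2$ form a violating pair.

We next realize (5.8) as a limit of actual estimating equations. Divide $[0,\pi]$ into $l$ equal cells, and divide each cell into intervals whose lengths are the integrals of the $q_j$ over that cell. Let $y^{(l)}=y_j$ on the $j$th interval of each cell, and extend $y^{(l)}$ to be even and periodic. As $l\to\infty$, the indicator of $\{y^{(l)}=y_j\}$ tends to $q_j$ weak-star in $L^\infty(\mathbb R)$.

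The estimating equation for $y^{(l)}$ is (5.8) with these indicators in place of the $q_j$. The remaining factor of the integrand, and its derivatives in $(\lambda,a,b)$ up to order two, depend continuously on $(\lambda,a,b)$ as elements of $L^1(\mathbb R)$. Bounded weak-star convergence is uniform on compact subsets of $L^1$. The equations therefore converge in $C^2$ on compact sets, and $(S_{h_1}y^{(l)},S_{h_2}y^{(l)})$ is violating for some $l$.

The Fejér means of $\exp y^{(l)}$ are even, bounded above and away from zero uniformly, and converge to it almost everywhere. By dominated convergence, the estimating equations for their logarithms also converge in $C^2$ on compact sets. This gives (5.6).

*Step 3: the data.* By the Fejér–Riesz theorem, $I_0(\lambda)=|\sum_{j=1}^{n_0}c_je^{-ij\lambda}|^2$ for some $n_0$ and real $c_j$. For $n\ge n_0$, it is the periodogram of the series $\sqrt{2\pi n}\,(c_1,\dots,c_{n_0},0,\dots,0)$. Near this point of $\mathbb R^n$, the periodogram is positive and its logarithm depends continuously on the data in $C^2$. Hence (5.6) persists on an open neighbourhood. ∎
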